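\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\begin{document}

\title{The Strongly Stable Roommates Problem:\\
One Linear Program or One Perfect Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the existence of a strongly stable matching in the stable roommates
problem with ties, on a graph with $n$ vertices and $m$ edges.
Kamiyama decided this question by solving $O(m)$ linear programs, and the
algorithm of Kunysz decides it in $O(nm)$ time.
We improve both results.
First, we give one explicit linear inequality system, separable in polynomial
time, that is feasible exactly when a strongly stable matching exists.
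Second, we reduce the problem deterministically in $m^{1+o(1)}$ time to finding
one perfect matching in a subgraph of the input graph.
This yields a deterministic $O(m\sqrt{n})$-time algorithm.
Since the perfect matching problem is a special case, the two problems have the
same time complexity up to an additive term $m^{1+o(1)}$.
\end{abstract}

\section{Introduction}

In the stable roommates problem~\cite{GaleS62}, agents are the vertices of a
graph that need not be bipartite, and each agent ranks its incident edges.
Some instances have no stable matching, and so the basic task is to recognize
those that have one.
For strict preferences, Irving~\cite{Irving85} gave a combinatorial
polynomial-time algorithm.
Two linear programming approaches are also known.
Abeledo and Blum~\cite{AbeledoB96} solve a sequence of linear programs.
Teo and Sethuraman~\cite{TeoS98} use a single system with odd cycle inequalities,
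and their rounding method gives a $2$-approximation for U-shaped
costs~\cite{TeoS98,TeoS00} (see Feder~\cite{Feder92} for the egalitarian cost).

When ties are allowed, the complexity depends on the stability concept.
The existence problem is NP-complete for weak stability~\cite{Ronn90}.
It is polynomial-time solvable for super-stability~\cite{IrvingM02}, to which
Kamiyama~\cite{KamiyamaSuper} extended the system of Teo and Sethuraman in
complete graphs.
Our subject is strong stability, which forbids an edge that is better for one of
its ends and no worse for the other.
Let $n$ and $m$ be the numbers of vertices and edges.
In bipartite graphs, Irving~\cite{Irving94} gave a polynomial-time algorithm,
and Kavitha, Mehlhorn, Michail, and Paluch~\cite{KavithaMMP07} obtained the bound
$O(nm)$.
In general graphs, the $O(m^2)$ bound of Scott~\cite{Scott05} was improved to
$O(nm)$ by Kunysz~\cite{Kunysz16}, and this is the best published bound known
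to us.
Recently, Kamiyama~\cite{KamiyamaStrong} extended the method of Abeledo and Blum
to strong stability in general graphs.
His algorithm solves $O(m)$ linear programs with exponentially many constraints,
each depending on the solution of an earlier one.

We improve the theorem of \cite{KamiyamaStrong} in two ways.
Both apply to arbitrary simple graphs and arbitrary ties.
\begin{itemize}
\item
\emph{One linear program suffices} (Theorem~\ref{theorem:lp}).
We add odd cycle inequalities to the polytope of \cite{KamiyamaStrong}.
The resulting polytope is non-empty if and only if a strongly stable matching
exists, and each of its points can be rounded to such a matching.
For non-negative U-shaped costs, which include the egalitarian cost, the rounding
loses a factor of at most $2$.
\item
\emph{One perfect matching suffices} (Theorem~\ref{theorem:algorithm}).
In deterministic $m^{1+o(1)}$ time, we either reject the instance correctly or
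find a subgraph whose perfect matchings are strongly stable, and which has a
perfect matching whenever the instance is solvable.
The problem can therefore be solved deterministically in $O(m\sqrt{n})$ time.
With the matching algorithm in the recent preprint~\cite{OpenAI26}, it can be
solved by a randomized algorithm in $m^{1+o(1)}$ time.
\end{itemize}

Both results use the median rounding of Teo and Sethuraman.
Under strong stability, the median of a vertex is a whole tie, and one must still
find a perfect matching among the median ties.
The odd set inequalities of \cite{KamiyamaStrong} do not survive the scaling that
this requires.
We show that the odd cycle inequalities make scaling unnecessary on every
non-bipartite component.

For the second result, we avoid solving a linear program.
We construct a fractional solution whose medians are unique whenever the instance
is solvable.
It is the average of a maximal chain of strongly stable matchings in the bipartite
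double cover.
The passage to a bipartite instance follows Kunysz~\cite{Kunysz16}, and maximal
chains were computed in $O(nm)$ time by Kunysz, Paluch, and
Ghosal~\cite{KunyszPG16}.
We find the entire chain in almost-linear time.
Our search combines the proposals of \cite{Irving94} with a stack, in the manner
of Gusfield's search for rotations~\cite{Gusfield87} and of the path-based search
for strong components~\cite{Gabow00}.
It is implemented with the min-ratio cut data structure of van den Brand et
al.~\cite{Brand24}.

Section~\ref{section:preliminaries} fixes the notation, and
Section~\ref{section:useful_lemmas} collects the lemmas shared by the two results.
Section~\ref{section:lp} treats the linear inequality system, and
Section~\ref{section:algorithm} treats the algorithm.

\section{Preliminaries}
\label{section:preliminaries}

Let $G=(V,E)$ be a finite simple undirected graph with $n$ vertices and $m$ edges.
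We assume that no vertex is isolated.
For $F\subseteq E$, $v\in V$, and $X\subseteq V$, let $F(v)$ be the set of edges
of $F$ at $v$, and let $F\langle X\rangle$ be the set of edges of $F$ inside $X$.
For $x\in\mathbb{R}_+^E$, put $x(F)\coloneqq\sum_{e\in F}x(e)$ and
$E_x\coloneqq\{e\in E\mid x(e)>0\}$.

The preference of a vertex $v$ is an ordered partition of $E(v)$ into $k_v$
non-empty \emph{ties}, from the best to the worst.
The \emph{rank} $\rho_v(e)\in\{1,\dots,k_v\}$ is the index of the tie containing
$e$.
For a matching $\mu$, let $\chi_\mu$ be its characteristic vector.
Put $r_\mu(v)\coloneqq\rho_v(e)$ if $e\in\mu(v)$, and $r_\mu(v)\coloneqq k_v+1$ if
$\mu$ does not cover $v$.

\begin{definition}
An edge $e$ \emph{blocks} a matching $\mu$ if its ends can be named $v,w$ so that
$\rho_v(e)<r_\mu(v)$ and $\rho_w(e)\le r_\mu(w)$.
A matching that no edge blocks is \emph{strongly stable}.
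\end{definition}

\begin{definition}
A cost function $c\colon E\to\mathbb{R}_+$ is \emph{U-shaped} if it is given as
$c(\{v,w\})=c_v(\{v,w\})+c_w(\{v,w\})$ with functions
$c_v\colon E(v)\to\mathbb{R}_+$ having the following property.
For each tie $T$ of $v$, either $c_v(f)\ge\max_{e\in T}c_v(e)$ for all edges $f$
in better ties, or this holds for all edges $f$ in worse ties.
\end{definition}

The egalitarian cost, given by $c_v=\rho_v$, is U-shaped.
Running times refer to a RAM with words of $O(\log m)$ bits.

We use two descriptions of the convex hull of perfect matchings.
In a bipartite graph, it consists of the non-negative vectors with sum $1$ at
every vertex~\cite{Birkhoff46}.
In a general graph, one requires in addition that the sum inside every odd vertex
set $X$ be at most $(|X|-1)/2$~\cite{Edmonds65}.

\section{Useful Lemmas}
\label{section:useful_lemmas}

For $x\in\mathbb{R}_+^E$, $v\in V$, and $0\le i\le k_v$, put
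$p_x(v,i)\coloneqq x(\{e\in E(v)\mid \rho_v(e)\le i\})$.
Let ${\bf P}_0$ consist of the vectors $x\in\mathbb{R}_+^E$ with
\begin{align}
x(E(v))&\le 1 &&(v\in V), \label{eq:degree}\\
p_x(v,\rho_v(e))+p_x(w,\rho_w(e)-1)&\ge 1
&&(\text{ordered pairs $(v,w)$ with } e=\{v,w\}\in E). \label{eq:stable}
\end{align}
This is the system of Kunysz~\cite{Kunysz18}.
Directly from the definitions, a matching $\mu$ is strongly stable if and only if
$\chi_\mu\in{\bf P}_0$.

The next lemma is the known self-duality of this
system~\cite{Kunysz18,KamiyamaStrong}.
We include a short proof.

\begin{lemma}\label{lemma:self_dual}
Let $x,z\in{\bf P}_0$, and let $e=\{v,w\}\in E_z$.
\begin{description}
\item[(S1)]
There is a set $V_1\subseteq V$, independent of $x$, such that $x(E(u))=1$ for
$u\in V_1$ and $x(E(u))=0$ for $u\notin V_1$.
\item[(S2)]
Both inequalities \eqref{eq:stable} for $e$ hold with equality at $x$.
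\item[(S3)]
For every strongly stable matching $\mu$, we have $r_\mu(v)<\rho_v(e)$ if and only
if $r_\mu(w)>\rho_w(e)$.
\end{description}
\end{lemma}
\begin{proof}
For $f\in E$, let $\sigma_x(f)\ge0$ be the sum of the slacks at $x$ of the two
inequalities \eqref{eq:stable} for $f$.
Thus,
$\sigma_x(f)=\sum_{u\in f}\bigl(p_x(u,\rho_u(f))+p_x(u,\rho_u(f)-1)\bigr)-2$.
Put $X_u\coloneqq x(E(u))$ and $Z_u\coloneqq z(E(u))$.
For $f,f'\in E(u)$, the vertex $u$ contributes the product $z(f)x(f')$ exactly
twice to the left-hand side below, whatever the ranks of $f$ and $f'$ are.
Hence,
\begin{align*}
\sum_{f\in E}\bigl(z(f)\sigma_x(f)+x(f)\sigma_z(f)\bigr)
&=2\sum_{u\in V}X_uZ_u-2z(E)-2x(E)\\
&=-\sum_{u\in V}\bigl(X_u(1-Z_u)+Z_u(1-X_u)\bigr).
\end{align*}
The terms in the first and the last sum are non-negative, and so they all vanish.
This gives $X_u=Z_u\in\{0,1\}$ and $\sigma_x(e)=0$, which are (S1) and (S2).
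Finally, (S3) is (S2) for $x=\chi_\mu$.
\end{proof}

In particular, every strongly stable matching covers exactly $V_1$.
Applying (S3) to both orders of $v,w$ also shows that $r_\mu(v)=\rho_v(e)$ if and
only if $r_\mu(w)=\rho_w(e)$.

For the rest of this section, fix $x\in{\bf P}_0$.
The \emph{medians} of a vertex $v\in V_1$ are
\[
\ell(v)\coloneqq\min\{i\mid p_x(v,i)\ge 1/2\},\qquad
h(v)\coloneqq\min\{i\mid p_x(v,i)>1/2\}.
\]
The ties with these indices have positive $x$-value.
We call $v$ \emph{split} if $\ell(v)<h(v)$.
Each of the following is equivalent to $v$ being split:
$p_x(v,\ell(v))=1/2$; $p_x(v,h(v)-1)=1/2$; and $p_x(v,i)=1/2$ for some $i$.

For $e\in E(v)$, put $I_v(e)\coloneqq[p_x(v,\rho_v(e)-1),\,p_x(v,\rho_v(e))]$.

\begin{lemma}\label{lemma:reflection}
Let $e=\{v,w\}\in E_z$ for some $z\in{\bf P}_0$.
Then $I_w(e)$ is the reflection of $I_v(e)$ about $1/2$.
Moreover, $\rho_v(e)=\ell(v)$ if and only if $\rho_w(e)=h(w)$, and in this case
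$v$ is split if and only if $w$ is split.
\end{lemma}
\begin{proof}
The first statement is (S2).
Write $I_v(e)=[s,t]$, so that $I_w(e)=[1-t,1-s]$.
Each of $\rho_v(e)=\ell(v)$ and $\rho_w(e)=h(w)$ means that $s<1/2\le t$.
In this case, each of $v,w$ is split exactly when $t=1/2$.
\end{proof}

A \emph{median choice} is a function $r$ on $V_1$ with $r(v)\in\{\ell(v),h(v)\}$
for all $v$.
Let $G_r$ be the graph on $V_1$ formed by the edges
$e=\{v,w\}\in E\langle V_1\rangle$ with $\rho_v(e)=r(v)$ and $\rho_w(e)=r(w)$.
We call $r$ \emph{consistent} if, for all $v\in V_1$, every edge $e\in E_x(v)$
with $\rho_v(e)=r(v)$ belongs to $G_r$.

\begin{lemma}\label{lemma:median}
Let $r$ be a median choice.
\begin{description}
\item[(A1)]
If $e=\{v,w\}$ blocks a perfect matching of $G_r$, then $v$ and $w$ are split,
$r(v)=h(v)$, and $r(w)=h(w)$.
\item[(A2)]
Suppose that $r$ is consistent, and let $F$ be the set of edges of $G_r$ in $E_x$.
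Then $y(e)\coloneqq x(e)/x(F(v))$, for $e\in F$ and $v\in e$, does not depend on
the end $v$.
Moreover, $y(F(v))=1$ for all $v\in V_1$.
\end{description}
\end{lemma}
\begin{proof}
{\bf (A1)}
Let $\mu$ be the matching, and let $\rho_v(e)<r_\mu(v)$ and
$\rho_w(e)\le r_\mu(w)$.
If $v\notin V_1$, then $p_x(v,\rho_v(e))=0$.
Otherwise, $p_x(v,\rho_v(e))\le p_x(v,r(v)-1)\le1/2$.
Similarly, $p_x(w,\rho_w(e)-1)$ is $0$ or at most $p_x(w,r(w)-1)\le1/2$.
By \eqref{eq:stable}, we get $v,w\in V_1$ and
$p_x(v,r(v)-1)=p_x(w,r(w)-1)=1/2$.
The statement follows because $p_x(u,\ell(u)-1)<1/2$ for all $u\in V_1$.

{\bf (A2)}
By consistency, $x(F(v))$ is the $x$-value of the tie of rank $r(v)$.
This is positive, and it is the length of $I_v(e)$ for $e\in F(v)$.
By Lemma~\ref{lemma:reflection}, the length is the same at both ends of $e$.
\end{proof}

If no vertex is split, then the median choice is unique, and it is consistent by
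Lemma~\ref{lemma:reflection}.
In this case one perfect matching computation settles the instance.

\begin{lemma}\label{lemma:one_matching}
Suppose that no vertex is split, and let $r$ be the median choice.
Then every perfect matching of $G_r$ is strongly stable in $G$.
If $G$ has a strongly stable matching, then $G_r$ has a perfect matching.
\end{lemma}
\begin{proof}
The first statement follows from (A1).
Let $\mu$ be strongly stable.
Partition $V_1$ into $R^{<}$, $R^{=}$, and $R^{>}$ according as $r_\mu(v)$ is
smaller than, equal to, or larger than $r(v)$.
By Lemma~\ref{lemma:reflection} with $z=\chi_\mu$, an edge of $\mu$ with one end
in $R^{=}$ has both ends in $R^{=}$.
Thus, $\mu$ contains a perfect matching of the subgraph of $G_r$ induced by
$R^{=}$.

Take $F$ and $y$ from (A2).
By (S3) with $z=x$, every edge of $F$ that meets $R^{<}\cup R^{>}$ joins $R^{<}$
to $R^{>}$.
These edges form a bipartite graph on $R^{<}\cup R^{>}$ in which $y$ has sum $1$
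at every vertex.
Hence, this graph has a perfect matching.
The union of the two matchings is a perfect matching of $G_r$.
\end{proof}

\section{Linear Inequality System}
\label{section:lp}

Let $\Gamma$ be the graph whose vertices are the pairs $(v,i)$ with $v\in V$ and
$0\le i\le k_v$.
For every ordered pair $(v,w)$ with $e=\{v,w\}\in E$, we join $(v,i)$ to $(w,j)$
whenever $i\ge\rho_v(e)$ and $j\ge\rho_w(e)-1$.
By \eqref{eq:stable},
\begin{equation}\label{eq:cover}
p_x(s)+p_x(t)\ge1\qquad\text{for every $x\in{\bf P}_0$ and every edge $\{s,t\}$ of
$\Gamma$.}
\end{equation}
Let ${\bf Q}$ consist of the vectors $x\in{\bf P}_0$ with
\begin{align}
x(E\langle X\rangle)&\le(|X|-1)/2
&&(X\subseteq V,\ |X|\text{ odd}),\label{eq:blossom}\\
\textstyle\sum_{s\in C}p_x(s)&\ge(|C|+1)/2
&&(C\text{ the vertex set of an odd cycle of }\Gamma).\label{eq:cycle}
\end{align}
The polytope of \cite{KamiyamaStrong} is defined by \eqref{eq:degree},
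\eqref{eq:stable}, and \eqref{eq:blossom}.
The inequalities \eqref{eq:cycle} are modeled on those of
\cite{TeoS98,KamiyamaSuper}.

For $x\in{\bf P}_0$, the inequalities \eqref{eq:blossom} can be separated in
polynomial time~\cite{PadbergR82}.
To separate \eqref{eq:cycle}, give each edge $\{s,t\}$ of $\Gamma$ the length
$p_x(s)+p_x(t)-1$, which is non-negative by \eqref{eq:cover}.
Then \eqref{eq:cycle} says that every odd cycle has length at least $1$, and a
shortest odd cycle can be found by shortest path computations.
Thus, a linear program over ${\bf Q}$ can be solved in polynomial
time~\cite[Theorem~6.4.9]{GrotschelLS93}.

\begin{theorem}\label{theorem:lp}
The graph $G$ has a strongly stable matching if and only if
${\bf Q}\neq\emptyset$.
Given a rational $x\in{\bf Q}$ and a rational U-shaped cost function $c$, we can
find in polynomial time a strongly stable matching $\mu\subseteq E_x$ with
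$\sum_{e\in\mu}c(e)\le2\sum_{e\in E}c(e)x(e)$.
\end{theorem}
\begin{proof}
Let $\mu$ be strongly stable.
Then $\chi_\mu$ lies in ${\bf P}_0$ and satisfies \eqref{eq:blossom}.
Summing \eqref{eq:cover} around an odd cycle gives
$\sum_{s\in C}p_{\chi_\mu}(s)\ge|C|/2$.
Since the left-hand side is an integer, \eqref{eq:cycle} holds.
Thus, $\chi_\mu\in{\bf Q}$.

Conversely, let $x\in{\bf Q}$.
For a split vertex $v$, put $s_v\coloneqq(v,h(v)-1)$, so that $p_x(s_v)=1/2$.
By \eqref{eq:cycle}, the vertices $s_v$ induce a bipartite subgraph of $\Gamma$.
Color the split vertices red and blue according to a bipartition of this subgraph.
By the definition of $\Gamma$, the following holds.
\begin{description}
\item[($*$)]
If $v,w$ are split and $e=\{v,w\}\in E$ satisfies $\rho_v(e)<h(v)$ and
$\rho_w(e)\le h(w)$, then $v$ and $w$ have different colors.
\end{description}
Put $r(v)\coloneqq h(v)$ for blue vertices, and $r(v)\coloneqq\ell(v)$ for all
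other vertices of $V_1$.

\begin{claim}
The choice $r$ is consistent, and every perfect matching of $G_r$ is strongly
stable.
\end{claim}
\begin{proof}
Let $e=\{v,w\}\in E_x$ with $\rho_v(e)=r(v)$.
If $v$ is not split, then Lemma~\ref{lemma:reflection} shows that $w$ is not split
and $\rho_w(e)=r(w)$.
If $v$ is split, then so is $w$, and $e$ has rank $\ell$ at one end and rank $h$
at the other.
By ($*$), the ends have different colors, and so again $\rho_w(e)=r(w)$.

By (A1), an edge blocking a perfect matching of $G_r$ has two blue ends.
It then satisfies the hypothesis of ($*$), which is a contradiction.
\end{proof}

Take $F$ and $y$ from (A2).

\begin{claim}
The vector $y$ is a convex combination of perfect matchings of $(V_1,F)$.
\end{claim}
\begin{proof}
It suffices to treat each connected component.
For a bipartite component, (A2) is enough.
Consider a component with an odd cycle $v_1,\dots,v_q$.
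The interval $I_v(e)$ is the same for all $e\in F(v)$, and it is reflected along
every edge of $F$.
Because of the odd cycle, all vertices of the component have the same interval,
and it has the form $[\tau,1-\tau]$ with $\tau\ge0$.

Put $t_j\coloneqq(v_j,r(v_j))$ for odd $j$, and $t_j\coloneqq(v_j,r(v_j)-1)$ for
even $j$.
Then $t_1,\dots,t_q$ is a cycle of $\Gamma$, and
\[
\sum_{j=1}^q p_x(t_j)=\frac{q+1}{2}(1-\tau)+\frac{q-1}{2}\,\tau=\frac{q+1}{2}-\tau.
\]
Hence, \eqref{eq:cycle} forces $\tau=0$.
It follows that $x(F(v))=1$ and $y=x$ on this component.
By \eqref{eq:blossom}, $y$ satisfies the odd set inequalities there.
\end{proof}

The two claims show that $(V_1,F)$ has a perfect matching, and that each of its
perfect matchings is strongly stable.
Let $\mu$ be one of minimum cost, which can be found in polynomial
time~\cite{Edmonds65}.
Its cost is at most $\sum_{v\in V_1}\bar c_v$, where
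$\bar c_v\coloneqq\sum_{e\in F(v)}c_v(e)y(e)$.

Fix $v\in V_1$, and let $T$ be its tie of rank $r(v)$.
Then $\bar c_v$ is the $x$-weighted average of $c_v$ on $T$.
Since $c$ is U-shaped, $c_v\ge\bar c_v$ holds on all better ties or on all worse
ties.
In either case, these ties and $T$ together have $x$-value at least $1/2$, because
$r(v)$ is a median.
Thus, $\sum_{e\in E(v)}c_v(e)x(e)\ge\bar c_v/2$.
Summing over $v$ proves the cost bound.
\end{proof}

Minimizing $c$ over ${\bf Q}$ therefore gives a $2$-approximation for the
minimum-cost strongly stable matching with U-shaped costs.
Since $\mu\subseteq E_x$, the same single linear program handles forbidden and
forced edges, through the constraints $x(e)=0$ and $x(e)=1$.

No relaxation inside ${\bf P}_0$ with this cost guarantee has polynomial size in
general.
To see this, let $G$ be a complete graph of even order $n$ in which every vertex
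has one tie.
The strongly stable matchings are the perfect matchings, and every non-negative
cost function is U-shaped.
Suppose that a polytope ${\bf R}\subseteq{\bf P}_0$ contains all perfect matchings
and has integrality gap at most $2$ for these costs.
Give cost $1$ to the edges leaving an odd set $X$, and cost $0$ to the others.
With (S1), this shows that $x(E\langle X\rangle)\le(|X|-1/2)/2$ for all
$x\in{\bf R}$.
Braun and Pokutta~\cite[Theorem~3.1]{BraunP} proved that every extended
formulation of a polytope that contains all perfect matchings and satisfies these
inequalities has size $2^{\Omega(n)}$.

\section{Algorithm}
\label{section:algorithm}

In view of Lemma~\ref{lemma:one_matching}, we look for a point of ${\bf P}_0$ that
has no split vertex whenever $G$ has a strongly stable matching.

The \emph{double cover} $H$ of $G$ is the bipartite graph with sides
$A\coloneqq\{v^+\mid v\in V\}$ and $B\coloneqq\{v^-\mid v\in V\}$.
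Each edge $\{v,w\}\in E$ has the two copies $\{v^+,w^-\}$ and $\{w^+,v^-\}$ in
$H$, and ranks are inherited from $G$.
Taking both copies of each edge of a strongly stable matching in $G$ gives a
strongly stable matching $N$ in $H$ with $r_N(v^+)=r_N(v^-)$ for all $v$.

For a strongly stable matching $M$ in $H$, let $x_M(e)$ be half the number of
copies of $e$ in $M$.
Then $p_{x_M}(v,i)$ is the average of the indicators of $r_M(v^+)\le i$ and
$r_M(v^-)\le i$.
Each inequality of ${\bf P}_0$ is the average of two corresponding inequalities
for $H$, and hence $x_M\in{\bf P}_0$.

For integer vectors $r,r'$ on $A\cup B$ and $S\subseteq A\cup B$, write
$r\preceq_S r'$ if $r(a)\le r'(a)$ for all $a\in S\cap A$ and $r(b)\ge r'(b)$ for
all $b\in S\cap B$.
We omit $S$ when it is $A\cup B$.
The main work lies in the following lemma, proved in Section~\ref{section:chain}.

\begin{lemma}\label{lemma:chain}
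In deterministic $m^{1+o(1)}$ time, we can either conclude that $H$ has no
strongly stable matching, or find strongly stable matchings $M_0,\dots,M_q$ in $H$
with the properties below.
They are represented by $M_0$ and the successive changes, of total size $O(m)$.
Let $N$ be any strongly stable matching in $H$.
\begin{description}
\item[(C1)]
$r_{M_0}\preceq r_{M_1}\preceq\dots\preceq r_{M_q}$ and
$r_{M_0}\preceq r_N\preceq r_{M_q}$.
\item[(C2)]
For $1\le t\le q$, let $S_t$ be the set on which $r_{M_{t-1}}$ and $r_{M_t}$
differ.
Then $r_{M_t}\preceq_{S_t}r_N$ or $r_N\preceq_{S_t}r_{M_{t-1}}$.
\end{description}
\end{lemma}

\begin{algorithm}[ht]
Apply Lemma~\ref{lemma:chain}. If $H$ has no strongly stable matching, answer
{\bf No}.\\
Compute $x\coloneqq\frac{1}{q+1}\sum_{t=0}^q x_{M_t}\in{\bf P}_0$.\\
If some vertex is split with respect to $x$, answer {\bf No}.\\
Construct $G_r$ for the unique median choice $r$.\\
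Return a perfect matching of $G_r$ if there is one. Otherwise, answer {\bf No}.
\caption{Finding a strongly stable matching}
\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lemma:split}
If Algorithm~\ref{alg:main} finds a split vertex, then $G$ has no strongly stable
matching.
\end{lemma}
\begin{proof}
Suppose that $p_x(v,i)=1/2$.
By (C1), there are $t^+,t^-\in\{0,\dots,q+1\}$ such that $r_{M_t}(v^+)\le i$
exactly for $t<t^+$, and $r_{M_t}(v^-)\le i$ exactly for $t\ge t^-$.
Since $p_x(v,i)=(t^++q+1-t^-)/(2q+2)$, we have $t^+=t^-$.

Let $N$ be strongly stable in $H$.
If $t^+=0$, then (C1) gives $r_N(v^-)\le i<r_N(v^+)$.
If $t^+=q+1$, then (C1) gives $r_N(v^+)\le i<r_N(v^-)$.
Otherwise, $v^+,v^-\in S_{t^+}$, and (C2) gives one of these two conclusions.
Thus, $r_N(v^+)\ne r_N(v^-)$, and $N$ does not come from a matching in $G$.
\end{proof}

\begin{theorem}\label{theorem:algorithm}
Algorithm~\ref{alg:main} returns a strongly stable matching in $G$ if one exists,
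and answers {\bf No} otherwise.
Apart from at most one perfect matching computation in a subgraph of $G$, it is
deterministic and runs in $m^{1+o(1)}$ time.
\end{theorem}
\begin{proof}
Correctness follows from Lemmas~\ref{lemma:one_matching}, \ref{lemma:chain}, and
\ref{lemma:split}.
The list of changes gives the intervals of indices $t$ during which each edge lies
in $M_t$.
Hence, the integer vector $(2q+2)x$, the medians, and $G_r$ can be computed in
$O(m)$ time.
\end{proof}

\begin{corollary}
The strongly stable roommates problem can be solved deterministically in
$O(m\sqrt n)$ time.
\end{corollary}
\begin{proof}
Use the $O(m\sqrt n)$-time maximum matching algorithm of Micali and
Vazirani~\cite{MicaliV80}.
Since $m\le n^2$, we have $m^{1+o(1)}=O(m\sqrt n)$.
\end{proof}

The preprint~\cite{OpenAI26} gives a randomized algorithm that runs in
$(n+m)^{1+o(1)}$ time and finds a maximum matching in a general graph with
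probability at least $2/3$.
With this algorithm in Step~5, we solve our problem in $m^{1+o(1)}$ time with the
same success probability.
Nothing else here depends on \cite{OpenAI26}.
Step~5 cannot be avoided: if every vertex has a single tie, then the strongly
stable matchings are exactly the perfect matchings.

\subsection{Proof of Lemma~\ref{lemma:chain}}
\label{section:chain}

Consider a bipartite graph $D$ with left and right vertices.
For a set $Z$ of left vertices, let $\partial Z$ be its set of neighbors, and call
$Z$ \emph{tight} if $|\partial Z|=|Z|$.
We say that $D$ has \emph{positive surplus} if $|\partial Z|>|Z|$ for every
non-empty $Z$.
An \emph{update} inserts an isolated right vertex, deletes a right vertex, or
inserts a left vertex with at least one edge.

If $D$ has positive surplus, then Hall's condition $|\partial Z|\ge|Z|$ holds
after one update.
By submodularity of $|\partial Z|$, there is then a unique largest tight set $Z$,
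possibly empty.
The subgraph induced by $Z\cup\partial Z$ has a perfect matching, and removing
$Z\cup\partial Z$ restores positive surplus.
We call this removal a \emph{clean-up}.
The next lemma is proved in Section~\ref{section:tight}.

\begin{lemma}\label{lemma:tight}
Start with the empty graph, and let every update be followed by a clean-up.
Suppose that at most $L$ vertices and edges are inserted in total, where $L$ is
known in advance.
Then all clean-ups can be performed online and deterministically in total time
$L^{1+o(1)}$.
\end{lemma}

Below, $a,a'$ denote vertices of $A$, $b$ denotes a vertex of $B$, and $N$ denotes
a strongly stable matching in $H$.
Lemma~\ref{lemma:self_dual} is applied to the instance $H$.

\paragraph{The state.}
Every vertex $u$ of $H$ has an integer \emph{pointer} $r(u)$.
Pointers only increase on $A$ and only decrease on $B$.
For an edge $e=\{a,b\}$, put
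\[
\kappa(e)\coloneqq
\begin{cases}
\rho_b(e)-1&\text{if }\rho_a(e)<r(a),\\
\rho_b(e)&\text{if }\rho_a(e)=r(a),\\
\infty&\text{if }\rho_a(e)>r(a).
\end{cases}
\]
The definition of a blocking edge gives two facts.
\begin{description}
\item[(F1)]
If $r(a)\le r_N(a)$, then $r_N(b)\le\kappa(e)$ for every edge $e=\{a,b\}$.
\item[(F2)]
A matching with rank vector $r$ is strongly stable if and only if
$r(b)\le\kappa(e)$ for every edge $e=\{a,b\}$.
\end{description}

We keep a stack of disjoint vertex sets, called \emph{segments}.
The vertices in the segments are \emph{active}.
Stage~1 of the procedure finds $M_0$, and it has the single segment $A\cup B$.
Stage~2 finds the remaining matchings, and it maintains a strongly stable matching
$M$.
In Stage~2, each segment is a union of edges of $M$, we have $r_M\preceq r$, and
$r(u)\ne r_M(u)$ holds exactly for the active vertices $u$.

Some disjoint edges between active vertices are marked as \emph{pairs}, and their
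ends are \emph{paired}.
Each unpaired active vertex of $A$ is either \emph{free} or \emph{waiting}.
An edge $e=\{a,b\}$ with $a$ active is \emph{settled} if one of the following
holds.
\begin{itemize}
\item The vertices $a,b$ are in the same segment, and $r(b)\le\kappa(e)$.
\item We are in Stage~2, and $r_M(b)\le\kappa(e)$.
\end{itemize}
A settled edge stays settled as long as $a$ stays active with the same pointer.
The edge $e$ is \emph{level} if both ends are active, $\rho_a(e)=r(a)$, and
$\rho_b(e)=r(b)$.
A settled level edge lies inside one segment, since in Stage~2 it satisfies
$\kappa(e)=r(b)<r_M(b)$.

Let $D$ be the graph whose left vertices are the waiting vertices, whose right
vertices are the unpaired active vertices of $B$, and whose edges are the level
edges between them.

\paragraph{The moves.}
To \emph{open} an edge $\{a',b\}\in M$ with inactive ends means to push $\{a',b\}$
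as a new segment, increase $r(a')$ by $1$, and decrease $r(b)$ by $1$.
The vertex $a'$ is then free, and $b$ is unpaired.

A \emph{move} at a free vertex $a$ of the top segment $S$ applies the first
applicable rule below.
\begin{description}
\item[(R1)]
If $a$ has an unsettled edge $e=\{a,b\}$, do the following.
\begin{description}
\item[(a)] If $b$ is inactive, open the edge of $M$ at $b$.
\item[(b)] If $b$ is in a lower segment, merge that segment with all segments
above it.
\item[(c)] If $b\in S$, decrease $r(b)$ by $1$. If $b$ was in a pair $\{a',b\}$,
dissolve the pair, make $a'$ free, and increase $r(a')$ by $1$.
\end{description}
\item[(R2)]
If $a$ has a level edge to an unpaired vertex, make $a$ waiting.
\item[(R3)]
If $r(a)\le k_a$, increase $r(a)$ by $1$.
\end{description}
After each change of $D$, we perform a clean-up.
We find a perfect matching in the subgraph induced by the removed set
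$Z\cup\partial Z$, and mark its edges as pairs.

\paragraph{The two stages.}
Stage~1 starts with $r(a)=1$ and $r(b)=k_b+1$, with no pairs, and with all
vertices of $A$ free.
It makes moves as long as possible.
If an unpaired vertex $b$ with $r(b)\le k_b$ remains, we report that $H$ has no
strongly stable matching.
Otherwise, $M_0$ is the set of pairs.

Let $M^*$ be obtained from $M_0$ by exchanging $v^+$ and $v^-$ for all $v$.
Stage~2 starts with $M=M_0$, $r=r_{M_0}$, and an empty stack.
It repeats the following.
\begin{itemize}
\item
If the stack is empty, choose $a$ with $r_M(a)<r_{M^*}(a)$ and open the edge of
$M$ at $a$. If there is no such $a$, stop.
\item
If the top segment contains a free vertex, make a move at that vertex.
\item
If the top segment $S$ contains no free vertex, replace the edges of $M$ in $S$ by
the pairs in $S$. Record the result as the next matching $M_t$, and pop $S$.
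\end{itemize}

\paragraph{Invariants.}
We say that $N$ \emph{obeys} a segment $S$ if $r\preceq_S r_N$.
In Stage~2, we say that $N$ \emph{passes} $M$ at $a$ if $r_N(a)>r_M(a)$, and at
$b$ if $r_N(b)<r_M(b)$.
A matching that obeys $S$ passes $M$ at every vertex of $S$.
We show that the following hold between steps.
\begin{description}
\item[(I1)]
All edges at a waiting or paired vertex of $A$ are settled.
\item[(I2)]
Every pair is level. Every level edge at a paired vertex of $A$ ends at a paired
vertex.
\item[(I3)]
The graph $D$ has positive surplus.
\item[(I4)]
In Stage~1, every $N$ obeys the segment.
In Stage~2, (i) if $N$ passes $M$ at some vertex of a segment, then it obeys that
segment; (ii) if $N$ obeys a segment, then it obeys all higher segments; and
(iii) $M^*$ obeys all segments.
\end{description}

\begin{claim}\label{claim:forced}
Assume (I1) and (I2), and let $N$ obey a segment $S$.
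\begin{description}
\item[(B1)]
If $\{a',b\}$ is a pair in $S$ and $r_N(b)<r(b)$, then $r_N(a')>r(a')$.
\item[(B2)]
If $a\in S$ is free, all its edges are settled, and $r_N(a)=r(a)\le k_a$, then $a$
has a level edge to an unpaired vertex.
\end{description}
\end{claim}
\begin{proof}
First let $a\in S$ be any vertex whose edges are all settled and which satisfies
$r_N(a)=r(a)\le k_a$.
Let $e=\{a,b\}$ be its edge in $N$, so that $\kappa(e)=r_N(b)$.
In Stage~2, we have $r_N(a)>r_M(a)$, and (S3) gives $\kappa(e)<r_M(b)$.
Since $e$ is settled, in both stages we get $b\in S$ and
$r(b)\le\kappa(e)=r_N(b)\le r(b)$.
Thus, $e$ is a level edge inside $S$.

Let $A_0$ and $B_0$ be the sets of paired vertices $u$ with $r_N(u)=r(u)$ in
$S\cap A$ and $S\cap B$, respectively.
By the preceding paragraph, (I1), and (I2), the matching $N$ maps $A_0$
injectively into $B_0$.
If a pair $\{a',b\}$ has $b\in B_0$, then $a'\in A_0$, since otherwise this pair
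would block $N$.
Hence, the pairs map $B_0$ injectively into $A_0$.
Both maps are therefore bijections.

The second bijection gives (B1).
In (B2), the edge of $N$ at $a$ is level, and its other end $b\in S$ satisfies
$r_N(b)=r(b)$.
As $N$ matches all of $B_0$ to $A_0$, the vertex $b$ is unpaired.
\end{proof}

\begin{claim}\label{claim:invariants}
Every move is well defined and preserves (I1)--(I4).
\end{claim}
\begin{proof}
In (R1a), the edge $e$ is unsettled and $M^*$ obeys $S$.
Thus, (F1) gives $r_{M^*}(b)\le\kappa(e)<r_M(b)$.
Hence, $M^*$ covers $b$, and so does $M$ by (S1).
The partner of $b$ in $M$ is inactive, since segments are unions of edges of $M$.

Invariant (I1) is preserved, because a vertex becomes waiting only when its edges
are settled, and it becomes free whenever its pointer changes.

Suppose that $r(b)$ is decreased, by (R1c) or by opening an edge.
Let $f=\{a',b\}$ be an edge with $a'$ waiting or paired and $\rho_{a'}(f)=r(a')$.
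Since $f$ was settled, the old value of $r(b)$ was at most $\rho_b(f)$.
Thus, $f$ is not level afterwards.
Consequently, no waiting or paired vertex of $A$ ever gains a level edge, and $b$
is afterwards an isolated vertex of $D$.
In (R1c), we regard this as deleting the old copy of $b$ from $D$, if present, and
inserting a new one.
Every change of $D$ thus consists of updates, and the clean-ups restore (I3).
The level edges at a newly paired vertex of $A$ end in $\partial Z$ or at vertices
that were already paired.
A vertex $b$ that loses its pair also loses its level edges to paired vertices.
This proves (I2).

It remains to check (I4).
Rule (R2) and the clean-ups change no pointer.
Let $N$ obey $S$ before the move.
In (R1c), we have $r_N(b)\le\kappa(e)<r(b)$ by (F1), and (B1) justifies the
increase of $r(a')$.
In (R3), we have $r_N(a)>r(a)$ by (B2).
Hence, these rules do not change the set of matchings that obey $S$.

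In (R1a) and (R1b), every $N$ that obeys $S$ satisfies
$r_N(b)\le\kappa(e)<r_M(b)$, and so it passes $M$ at $b$.
For (R1a), (S3) shows that a matching passes $M$ at one end of the opened edge if
and only if it does so at the other end.
This is equivalent to obeying the new segment, and (i)--(iii) follow.
For (R1b), every $N$ that obeys $S$ obeys the segment of $b$ by (i).
Together with (ii), this shows that a matching obeying one of the merged segments
obeys all of them.
Again (i)--(iii) follow.
\end{proof}

The invariants clearly hold at the start of Stage~1.
Termination of both stages follows from the count of steps given below.

\begin{claim}
The report of Stage~1 is correct.
If there is no report, then $M_0$ is strongly stable and
$r_{M_0}\preceq r_N\preceq r_{M^*}$ for all $N$.
\end{claim}
\begin{proof}
When no move applies, all edges are settled, and every free vertex $a$ has
$r(a)=k_a+1$.
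Put $A_1\coloneqq\{a\mid r(a)\le k_a\}$ and $B_1\coloneqq\{b\mid r(b)\le k_b\}$.
Then $A_1$ consists of the waiting and the paired vertices of $A$.
The set $B_1$ contains the paired vertices of $B$ and all neighbors in $D$ of
waiting vertices.
If $B_1$ contains an unpaired vertex, then $|B_1|>|A_1|$.
This is immediate if no vertex is waiting, and it follows from (I3) otherwise.
On the other hand, by (I4), any $N$ matches all of $B_1$ into $A_1$.
Thus, the report is correct.

If all of $B_1$ is paired, then no vertex is waiting, and $r_{M_0}=r$.
Hence, $M_0$ is strongly stable by (F2), and $r_{M_0}\preceq r_N$ by (I4).
Exchanging $v^+$ and $v^-$ preserves strong stability and reverses $\preceq$.
This gives $r_N\preceq r_{M^*}$.
\end{proof}

\begin{claim}
Stage~2 is well defined, and it produces strongly stable matchings satisfying (C1)
and (C2).
\end{claim}
\begin{proof}
Suppose that the stack is empty and $r_M(a)<r_{M^*}(a)$.
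Then $M$ covers $a$, and opening its edge establishes (I1)--(I4), by (S3).
Every active vertex $a$ is covered by $M$, and hence by $M^*$.
Thus, $r(a)\le r_{M^*}(a)\le k_a$, and a move applies to every free vertex of the
top segment.

Suppose that the top segment $S$ has no free vertex.
We have $|S\cap A|=|S\cap B|$, and settled level edges lie inside segments.
Hence, the set $Z$ of waiting vertices in $S$ satisfies $|\partial Z|\le|Z|$.
By (I3), $Z$ is empty, and the pairs in $S$ form a perfect matching of $S$.
Let $M'$ be the new matching.
Its rank vector agrees with $r$ on $S$ and with $r_M$ elsewhere, and so
$r_M\preceq r_{M'}$.

We check the condition of (F2) for $M'$ at an edge $e=\{a,b\}$.
If $a\notin S$, then it is inherited from $M$, because $r_{M'}(a)=r_M(a)$ and
$r_{M'}(b)\le r_M(b)$.
If $a\in S$, then $e$ is settled, and either alternative gives
$r_{M'}(b)\le\kappa(e)$.
Thus, $M'$ is strongly stable.
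The ranks have changed exactly on $S$, and so (I4)(i) is (C2) for this step.
Popping $S$ does not change $D$ or the pointers.
It leaves $M$ unchanged on the other segments, and their invariants remain valid.

When Stage~2 stops, $r_M\preceq r_{M^*}$ and the stopping rule give $r_M=r_{M^*}$
on $A$.
By (S1) and (S3), the same holds on $B$.
This proves (C1).
\end{proof}

\paragraph{Running time.}
Each pointer $r(u)$ is monotone over both stages and stays in $\{0,\dots,k_u+1\}$.
Thus, there are $O(m)$ pointer changes, and hence $O(m)$ openings and merges.
A vertex $a$ becomes waiting at most once for each value of $r(a)$, and it then
brings only edges of that rank into $D$.
Therefore, there are $O(m)$ moves, and $O(m)$ vertices and edges are inserted into
$D$.
A vertex changes its pointer whenever it becomes active in Stage~2.
Hence, the popped segments have total size $O(m)$.

Just before $r(a)$ increases, all edges at $a$ are settled.
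When $a$ is being activated, the corresponding inequalities $r_M(b)\le\kappa(e)$
follow from the strong stability of $M$.
An increase from $i$ to $i+1$ changes $\kappa$ only on the ties $i$ and $i+1$ of
$a$.
We therefore scan just these two ties, staying at each edge until it is settled.
We then scan the tie $i+1$ once more to choose between (R2) and (R3).
With a union--find structure for the segments and a list of free vertices for each
segment, all this takes $O(m\log m)$ time.

The clean-ups take $m^{1+o(1)}$ time by Lemma~\ref{lemma:tight}, applied once in
each stage.
The removed bipartite subgraphs have total size $O(m)$.
Their perfect matchings can be found in total time $m^{1+o(1)}$ by the
deterministic almost-linear time maximum flow algorithm of \cite{Brand23}.
This proves Lemma~\ref{lemma:chain}.

\subsection{Proof of Lemma~\ref{lemma:tight}}
\label{section:tight}

We use potential reduction in the style of \cite{Chen22,Brand24}.
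The idea of discarding an arc once its slack becomes large comes from the
algorithm for decremental strong components in \cite{Brand24}.
We need the following result from \cite[Definition~5.2 and Theorem~5.4]{Brand24}
(see also \cite[Section~2.1]{Li26}).

\begin{lemma}[van den Brand et al.~\cite{Brand24}]\label{lemma:cut}
Consider a connected undirected graph with $O(L)$ vertices and edges, edge weights
$u_f\in[L^{-O(1)},L^{O(1)}]$, a vertex vector $g$ with sum $0$, vertex potentials
$\pi$, and a parameter $\varepsilon>0$.
For some $\alpha=L^{o(1)}$ with $\alpha\ge1$, a deterministic data structure
supports the following operations in amortized time $L^{o(1)}$.
\begin{itemize}
\item
Insert or delete an edge, transfer a given amount of $g$ between two vertices, or
read $\pi(v)$.
\item
Return numbers $\gamma\le0$ and $\omega\ge0$ for an implicit vertex set $C$ such
that $g(C)=\gamma$, the edges leaving $C$ have total weight at most $\omega$, and
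\[
\frac{\gamma}{\omega}\le\frac1\alpha\,
\min_{\Delta}\frac{\langle g,\Delta\rangle}
{\sum_{f=\{v,w\}}u_f|\Delta(v)-\Delta(w)|},
\]
where $\Delta$ ranges over the non-constant vertex vectors.
\item
Given $0<\eta\le1/\omega$, add $\eta$ to $\pi$ on $C$.
This returns a set containing every edge $f=\{v,w\}$ for which
$u_f(\pi(v)-\pi(w))$ has changed by at least $\varepsilon$ since $f$ was inserted
or last returned.
\end{itemize}
In $t$ operations of the last kind, at most $L^{o(1)}t/\varepsilon$ edges are
returned.
\end{lemma}

We may assume that $L$ is a sufficiently large power of $2$.
Put $K\coloneqq L^2$ and $\varepsilon\coloneqq1/(16\alpha)$.

\paragraph{The potential function.}
Add a root $o$.
Direct each edge of $D$ from its left end $a$ to its right end $b$, and add a
\emph{root arc} $(o,b)$ for each right vertex $b$.
Each vertex $v$ has a value $\theta(v)$, with $\theta(o)=0$.
The \emph{slack} of an arc $f=(v,w)$ is $s_f\coloneqq\theta(w)-\theta(v)$.

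Call a matching of $D$ \emph{full} if it covers all left vertices.
A full matching exists after every update, by Hall's condition.
It \emph{uses} its own edges and the root arcs of the right vertices that it does
not cover.
Every arc is either \emph{kept} or \emph{discarded}.
We maintain the following conditions.
\begin{itemize}
\item Every kept arc has slack in $(0,5K/4]$.
\item No full matching uses a discarded arc.
\item After each clean-up, all remaining arcs are kept.
\end{itemize}
Define
\[
\Lambda\coloneqq\sum_{b\text{ right}}\theta(b)-\sum_{a\text{ left}}\theta(a),\qquad
\varphi(s)\coloneqq\frac1s+\ln\frac{2K}{s},\qquad
\Phi\coloneqq\Lambda+\sum_{f\text{ kept}}\varphi(s_f).
\]
On $(0,2K]$, we have $\varphi(s)\ge1/s$.
For every full matching, $\Lambda$ is the sum of the slacks of the arcs that it
uses.
Hence, $\Phi\ge\Lambda\ge0$.
Moreover, if $\Phi<K$, then every kept arc has slack greater than $1/K$, and no
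full matching uses an arc of slack at least $K$.

A new right vertex receives the value $1$, and a new left vertex receives the
value $-1$.
Every new arc then has slack in $[1,2K]$.
We immediately apply to it the refresh operation defined below, which discards it
if its slack is at least $K$.
Insertions increase $\Phi$ by at most $2+\ln(2K)$ per inserted vertex or edge of
$D$.
Deleting a right vertex $b$ does not increase $\Phi$, because $\theta(b)>0$.
We shall see that no other operation increases $\Phi$.
Therefore, at all times,
\begin{equation}\label{eq:budget}
0\le\Phi\le L(2+\ln(2K))<K.
\end{equation}

\paragraph{Weights and gradient.}
Put $\psi(s)\coloneqq-\varphi'(s)=s^{-2}+s^{-1}$.
To \emph{refresh} an arc $f$, we read its current slack $\bar s_f$.
If $\bar s_f\ge K$, we discard $f$.
This is allowed by \eqref{eq:budget}, and it does not increase $\Phi$.
Otherwise, we give $f$ a dyadic weight $u_f$ of $O(\log L)$ bits with
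$|u_f/\psi(\bar s_f)-1|\le\varepsilon$.
Then $1/(2K)\le u_f\le3K^2$.

The function $1/\psi(s)=s^2/(1+s)$ is $1$-Lipschitz and at most $s$ for $s>0$.
Suppose that $u_f|s-\bar s_f|\le2\varepsilon$.
Since $u_f\bar s_f\ge1-\varepsilon$ and $\varepsilon\le1/16$, we get
$|s-\bar s_f|\le\bar s_f/4$.
The Lipschitz property then gives $|u_f/\psi(s)-1|\le3\varepsilon$.
Hence,
\begin{equation}\label{eq:stable_weight}
u_f|s-\bar s_f|\le2\varepsilon\quad\Longrightarrow\quad
0<s\le5K/4\ \text{ and }\ |\psi(s)-u_f|\le4\varepsilon u_f.
\end{equation}

The graph stored in the structure of Lemma~\ref{lemma:cut} has the root and $L$
further vertices, one reserved for each possible insertion.
Its edges are the kept arcs with weights $u_f$, together with an auxiliary edge of
weight $L^{-4}$ from $o$ to every other vertex.
We represent $\theta(v)$ as $\pi(v)-\pi(o)$ plus a constant fixed when $v$ is
inserted.
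Let $g$ be the gradient with respect to $\pi$ of
\[
\Lambda-\sum_{f\text{ kept}}u_fs_f,
\]
where the weights are treated as constants.
This function is invariant under adding a constant to $\pi$, and so $g$ has sum
$0$.
Inserting, removing, or refreshing one vertex or arc takes $O(1)$ operations of
the data structure.
A refreshed arc that remains kept is deleted and inserted again.

\paragraph{Descent.}
After an update, we repeat the following step while $\gamma<0$ and
$\gamma\le-\omega/(2\alpha)$.
Choose a power $\eta$ of $2$ with $\varepsilon/2<\eta\omega\le\varepsilon$, add
$\eta$ to $\pi$ on $C$, and refresh all returned arcs.
Returned auxiliary edges are ignored.

Before a step, every kept arc satisfies $u_f|s_f-\bar s_f|\le\varepsilon$.
The step changes $u_fs_f$ by at most $\eta\omega\le\varepsilon$.
Thus, \eqref{eq:stable_weight} applies along the whole step.
By integrating the derivative of $\Phi$, we see that the change in $\Phi$ is at
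most
\[
\eta(\gamma+4\varepsilon\omega)\le-\frac{\eta\omega}{4\alpha}
\le-\frac{1}{128\alpha^2}.
\]
Refreshing the returned arcs restores $u_f|s_f-\bar s_f|\le\varepsilon$ for all
kept arcs.

\paragraph{Clean-up.}
Suppose that the descent has stopped, and let $Z$ be the largest tight set.

\begin{claim}\label{claim:tight}
The right vertices with discarded root arcs are exactly those in $\partial Z$.
Every discarded arc ends in $\partial Z$.
\end{claim}
\begin{proof}
Let $\Delta$ be the characteristic vector of $Z\cup\partial Z$.
Adding $\Delta$ to $\pi$ does not change $\Lambda$, since $|Z|=|\partial Z|$.
No arc leaves $Z\cup\partial Z$.
Therefore, $\langle g,\Delta\rangle=-U$, where $U$ is the total weight of the kept
arcs entering this set.
Suppose that $U>0$.
Then $U\ge1/(2K)\ge L^{-3}$, and the auxiliary edges have total weight $L^{-3}$.
Hence, the ratio of $\Delta$ in Lemma~\ref{lemma:cut} is at most $-1/2$.
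This gives $\gamma/\omega\le-1/(2\alpha)$, although the descent has stopped.
Thus, $U=0$, and all root arcs of $\partial Z$ are discarded.

Now let $b\notin\partial Z$ be a right vertex.
Since $D-(Z\cup\partial Z)$ has positive surplus, some full matching of $D$ does
not cover $b$.
This matching uses $(o,b)$.
For any edge $\{a,b\}$, replacing the matching edge at $a$ by $\{a,b\}$ gives a
full matching that uses $(a,b)$.
Thus, no arc ending at $b$ is discarded.
\end{proof}

By Claim~\ref{claim:tight}, the discarded root arcs give $\partial Z$.
By Hall's condition, $Z$ consists of the left vertices whose neighbors all lie in
$\partial Z$.
We find them by scanning the edges at $\partial Z$, which are about to be removed.
After the removal of $Z\cup\partial Z$, no discarded arc remains.
A full matching matches $Z$ onto $\partial Z$ by kept arcs, and the removal
decreases $\Lambda$ by the sum of their slacks.
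It also removes only non-negative terms $\varphi(s_f)$.
Thus, $\Phi$ does not increase, as promised.

\paragraph{Running time.}
The total increase of $\Phi$ is $O(L\log L)$, and $\Phi\ge0$.
Hence, there are $O(\alpha^2L\log L)=L^{1+o(1)}$ descent steps.
By Lemma~\ref{lemma:cut}, these cause $L^{1+o(1)}$ refreshes, and all operations
take $L^{1+o(1)}$ time.
In a descent step, $L^{-4}\le\omega\le2\alpha|\gamma|\le L^{O(1)}$.
Thus, the step lengths are powers of $2$ between $L^{-O(1)}$ and $L^{O(1)}$, and
the weights, gradients, and potentials have $O(\log L)$ bits.
This proves Lemma~\ref{lemma:tight}, and with it Theorem~\ref{theorem:algorithm}.

\end{document}
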